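# Generalized Chvátal-Gomory closures for integer programs with loose bounds on variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chvátal-Gomory inequalities can be strengthened when the variables are bounded. We ask how tight the bounds must be for this to improve the closure. Let $P=\{x\in\mathbb R^n: Ax\le b\}$ be a pointed polyhedron with $A$ and $b$ integral, and let $\Delta$ be the largest absolute value of a subdeterminant of $A$. We prove that if every bound has slack at least $1400\Delta$ at every vertex of $P$, then the generalized Chvátal-Gomory closure of $P$ equals its ordinary Chvátal closure. This threshold depends neither on $n$ nor on $b$, and it is optimal up to the constant factor. We also prove that a slack of order $\Delta\log(2n)$, for every bound at every point of $P$, is enough for the Chvátal closure to satisfy every cut derived from a single valid inequality and the bounds.

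## 1 Introduction

Let $P\subseteq\mathbb R^n$ be a rational polyhedron, and let $\alpha x\le\beta$ be valid for $P$, with $\alpha\in\mathbb Z^n$. Rounding down gives the Chvátal-Gomory cut (*CG cut*) $\alpha x\le\lfloor\beta\rfloor$ [2, 9]. These cuts together define the *Chvátal closure* $P'$, which is a rational polyhedron [16]. If the integer points of interest are known to lie in a set $S\subseteq\mathbb Z^n$, then the right-hand side can be lowered further, to

$$\lfloor\beta\rfloor_{S,\alpha}=\max\{\alpha z: z\in S,\ \alpha z\le\beta\}.$$

The resulting inequalities are called *$S$-CG cuts*, and they define the *$S$-CG closure* $P_S\subseteq P'$. They were introduced by Dunkel and Schulz [6] for $S=\{0,1\}^n$ and by Pokutta [15] for general $S$. Dash, Günlük, and Lee proved that $P_S$ is a rational polyhedron, for $P\subseteq\operatorname{conv}(S)$, when $S$ is given by bounds on the variables [4]. They later extended this to the set of integer points in any rational polyhedron [5].

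A bound in an integer program is often a large number that no feasible point comes near. Does such a bound still improve the closure? As $\alpha$ can be arbitrarily large, the hyperplane $\alpha x=\lfloor\beta\rfloor$ can miss the integer points of any given box. The $S$-CG cut is then stronger than the CG cut from the same inequality. We show that this gain disappears when all cuts are taken together, once the bounds are far enough away, and we determine the required distance up to a constant factor. We have not found this question in the literature.

Throughout the paper,

$$P=\{x\in\mathbb R^n:Ax\le b\}\ne\emptyset,\qquad A\in\mathbb Z^{m\times n},\quad b\in\mathbb Z^m,\quad \operatorname{rank}(A)=n. \tag{1}$$

We write $\Delta$ for the largest absolute value of the determinant of a square submatrix of $A$. Distances are measured in the maximum norm. Our main result is the following.

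**Theorem 1.1.** *Let $P$ be as in (1). If $S\subseteq\mathbb Z^n$ contains every integer point within distance $1400\Delta$ of the vertex set of $P$, then $P_S=P'$.*

One can extract more from a valid inequality than a parallel cut. Let $K_S(P)$ be the set of points of $P$ that lie in $\operatorname{conv}\{z\in S:\alpha z\le\beta\}$ for every valid inequality $\alpha x\le\beta$ with $\alpha$ integral. For $S=\{0,1\}^n$, this is the knapsack closure of Fischetti and Lodi [8]. For $S=\mathbb Z^n_+$, it satisfies all aggregation cuts of Bodur et al. [1]. This stronger closure also collapses when the bounds are loose.

**Theorem 1.2.** *There is an absolute constant $C$ with the following property. Let $P$ be as in (1). If $S\subseteq\mathbb Z^n$ contains every integer point within distance $C\Delta\log(2n)$ of $P$, then $K_S(P)=P'$.*

The linear dependence on $\Delta$ is necessary in both theorems, already for lower bounds on two variables.

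**Theorem 1.3.** *For every integer $k\ge2$, there are a triangle $P$ as in (1) with $\Delta=6k+2$ and a set $S=\{z\in\mathbb Z^2:z\ge\ell\}$ such that $S$ contains every integer point within distance $(\Delta-14)/12$ of $P$, and $P_S=\operatorname{conv}(P\cap\mathbb Z^2)\neq P'$.*

Theorem 1.1 rests on a proximity statement. Suppose that $P'\neq\emptyset$ and that a vertex $v$ maximizes $\alpha x$ over $P$. Then some integer point $z$ within distance $1400\Delta$ of $v$ satisfies

$$\max\{\alpha x:x\in P'\}\ \le\ \alpha z\ \le\ \max\{\alpha x:x\in P\}. \tag{2}$$

The closest earlier results are Gomory's bound for the group relaxation [10] and the $n\Delta$ proximity theorem of Cook, Gerards, Schrijver, and Tardos [3]. They give nearby integer points that satisfy the constraints of an optimal basis, or all the constraints. The values of such points can be too low for (2), so we must allow points that violate these constraints. We use a pigeonhole argument on partial sums that goes back to [10]. Related arguments appear in the proximity results of Eisenbrand and Weismantel [7] and of Paat, Weismantel, and Weltge [14].

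In Section 2, we give two examples, one of which proves Theorem 1.3, and we pass to slack coordinates. Section 3 contains the main argument, a theorem on short vectors in a coset of a lattice. We deduce Theorems 1.1 and 1.2 in Section 4 and list some open questions in Section 5.

## 2 Preliminaries

We allow $S$ to be any subset of $\mathbb Z^n$. If no point of $S$ satisfies a valid inequality $\alpha x\le\beta$, we take the associated $S$-CG cut to be $\mathbf 0x\le-1$. We write $e^j$ for the $j$th unit vector and $\operatorname{fr}(t)=t-\lfloor t\rfloor$. The following is immediate from the definitions.

**Remark 2.1.** *For every $S\subseteq\mathbb Z^n$, we have $K_S(P)\subseteq P_S\subseteq P'$.*

### 2.1 Examples

The first example proves Theorem 1.3.

**Example 2.2.** Let $k\ge2$. Consider the unimodular change of coordinates

$$y_1=-x_1-x_2,\qquad y_2=(k+1)x_1+kx_2,$$

whose inverse is $x_1=ky_1+y_2$, $x_2=-(k+1)y_1-y_2$. Let

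$$P=\{x\in\mathbb R^2:\ y_1\ge0,\ \ y_1+3y_2\ge0,\ \ 4y_1+6y_2\le3\},$$

$$S=\{x\in\mathbb Z^2:\ x_1\ge2-k,\ \ x_2\ge-2k\}.$$

Up to sign, the rows of $A$ are $(1,1)$, $(3k+2,3k-1)$, and $(6k+2,6k-4)$. The $2\times2$ minors have absolute values $3,6,6$, so $\Delta=6k+2$. The vertices of $P$ are $y=(0,0)$, $(0,\frac12)$, and $(\frac32,-\frac12)$. Hence $x_1\ge0$ and $x_2\ge-(3k+2)/2$ on $P$, and both bounds have slack at least $(k-2)/2=(\Delta-14)/12$.

The integer points on the line $2y_1+3y_2=1$ are

$$x=\big(1-k+i(3k-2),\ k-i(3k+1)\big),\qquad i\in\mathbb Z.$$

The first bound excludes those with $i\le0$, and the second excludes those with $i\ge1$. The valid inequality $2y_1+3y_2\le\frac32$ therefore gives the $S$-CG cut $2y_1+3y_2\le0$. It follows that $P_S=\{\mathbf 0\}=\operatorname{conv}(P\cap\mathbb Z^2)$.

On the other hand, the centroid $\bar y=(\frac12,0)$ of $P$ belongs to $P'$. To see this, consider a CG cut with left-hand side $py_1+qy_2$. If $p$ is even, its value at $\bar y$ is an integer, and the cut is satisfied. If $p$ is odd, it suffices to find a vertex of value at least $(p+1)/2$. We take $(0,0)$ if $p\le-1$. If $p\ge1$, we take $(0,\frac12)$ when $q>p$ and $(\frac32,-\frac12)$ when $q\le p$. $\square$

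The second example shows that the hypothesis of Theorem 1.1 cannot be applied to one bound at a time. If some bounds are tight, a further bound can improve the closure however loose it is.

**Example 2.3.** Let

$$P=\{x\in\mathbb R^3_+:x_1+3x_2+4x_3\le6\},\qquad S=\mathbb Z^2_+\times\mathbb Z,\qquad S_k=\{z\in S:z_3\ge-k\}.$$

We show that $\bar x=(\frac12,\frac12,1)$ belongs to $P_S$, but not to $P_{S_k}$ for any integer $k\ge0$.

The point $\bar x$ is the convex combination of $(0,0,\frac32),(2,0,1),(0,2,0)\in P$ with weights $\frac12,\frac14,\frac14$. An integral $\alpha$ takes values in $\frac12\mathbb Z$ at these four points. If $\alpha\bar x\notin\mathbb Z$, then these values are not all equal, so one of them is at least $\lceil\alpha\bar x\rceil$. Thus $\bar x\in P'$.

If $\alpha_3\ne0$, then $\alpha$ vanishes on an integral vector whose first two entries are positive. As in [4, Lemma 4.3], $\alpha$ then takes the same values on $S$ as on $\mathbb Z^3$, and the $S$-CG cut is a multiple of a CG cut. If $\alpha_3=0$, then $\alpha\bar x$ is a convex combination of the values of $\alpha$ at $\mathbf 0,(2,0,1),(0,2,0)\in P\cap S$. Hence $\bar x\in P_S$.

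Now let $M=4k+8$, let $h(x)=x_1+3x_2+4x_3$, and let $\alpha x=Mh(x)-x_1-x_2$. Then $\alpha x\le6M$ is valid for $P$. Let $z\in S_k$.

- If $h(z)\ge7$, then $\alpha z\ge(M-1)h(z)-4k>6M$.
- If $h(z)=6$, then $z_1+z_2\ge2$, so $\alpha z\le6M-2$.
- If $h(z)\le5$, then $\alpha z\le5M$.

Therefore $\alpha x\le6M-2$ is valid for $P_{S_k}$, whereas $\alpha\bar x=6M-1$. $\square$

### 2.2 Slack coordinates

Let $L\subseteq\mathbb Z^n$ be a sublattice of finite index $D$, and let $g\in\mathbb Z^n$. The dual lattice is $L^*=\{\mu\in\mathbb R^n:\mu r\in\mathbb Z\text{ for all }r\in L\}$. Since $D\mathbb Z^n\subseteq L$, we have $\mathbb Z^n\subseteq L^*\subseteq\frac1D\mathbb Z^n$. We define

$$Q(L,g)=\{s\in\mathbb R^n_+:\ \mu s\ge\operatorname{fr}(\mu g)\ \text{ for all }\mu\in L^*\cap\mathbb R^n_+\}.$$

These objects arise from $P$ as follows. Let $A_Bx\le b_B$ consist of $n$ linearly independent constraints that are tight at a vertex $v$. Put

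$$\sigma(x)=b_B-A_Bx,\qquad L=A_B\mathbb Z^n,\qquad g=b_B,\qquad D=|\det A_B|. \tag{3}$$

Then $\sigma$ maps $\mathbb Z^n$ onto $g+L$. For $\mu\in L^*\cap\mathbb R^n_+$, the inequality $\mu\sigma(x)\ge\operatorname{fr}(\mu g)$ is the CG cut $\mu A_Bx\le\lfloor\mu b_B\rfloor$. Together with Cramer's rule, this gives

$$\sigma(P')\subseteq Q(L,g)\qquad\text{and}\qquad\|A_B^{-1}s\|_\infty\le\frac\Delta D\|s\|_1\quad\text{for all }s\in\mathbb R^n. \tag{4}$$

We will use the following classical fact [10].

**Lemma 2.4** (Zero-sum lemma). *Every $y\in\mathbb Z^n_+$ can be written as $y=r+y^0$ with $r\in L\cap\mathbb Z^n_+$, $y^0\in\mathbb Z^n_+$, and $\|y^0\|_1<D$.*

*Proof.* Write $y$ as a sum of unit vectors. If there are at least $D$ terms, then two partial sums, counting the empty one, are congruent modulo $L$. Move the terms between them into $r$, and repeat. $\square$

## 3 Short vectors in a coset of a lattice

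An *instance* consists of $L$ and $g$ as above, two vectors $c,\lambda\in\mathbb R^n_+$, and a number $\theta\ge0$. We put $\Gamma=g+L$, and we call $s\in\Gamma$ a *solution* if

$$cs\le\theta\qquad\text{and}\qquad\lambda s\ge0.$$

A solution may have negative entries. We will show that if $\theta=c\bar s$ for some $\bar s\in Q(L,g)$, then there is a solution with $\|s\|_1\le1400D$. We first treat a special class of instances, and we reduce the general case to it in Section 3.4.

### 3.1 Reduced instances

We say that an instance is *reduced* if the following hold:

(R1) $c_1=1$, $c_j\le1$ for all $j$, and $\theta\ge\frac12$;

(R2) for every $\mu\in L^*\cap\mathbb R^n_+$ with $\operatorname{fr}(\mu g)>0$, there is an index $j$ with $\mu_j>0$ and $\operatorname{fr}(\mu g)\,c_j\le\theta\mu_j$.

Fix a reduced instance. We will use the first coordinate to adjust the value of $c$, so we measure length by $|y|_*=\sum_{j\ge2}|y_j|$. For any $a\in[0,1]^n$ with $a_1=1$, we have

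$$\|y\|_1\le2|y|_*+|ay|. \tag{5}$$

Let

$$X=\{y\in\mathbb Z^n:|y|_*\le8D\},\qquad R=\{r\in L:\ 1\le|r|_*\le60D,\ \ |cr|\le\tfrac18\}.$$

The set $R$ is finite by (5).

**Lemma 3.1.** *If $y\in\mathbb Z^n$ and $|y|_*\ge8D$, then there is $r\in R$ such that $|r|_*\le8D$ and $r_j$ lies between $0$ and $y_j$ for all $j\ge2$.*

*Proof.* Write $y-y_1e^1$ as a sum of $|y|_*$ signed unit vectors, and consider the partial sums with $0,1,\dots,8D$ terms. Add an integer multiple of $e^1$ to each, so that its $c$-value lies in $[0,1)$. Split $[0,1)$ into eight equal intervals. Two of these $8D+1$ vectors are congruent modulo $L$ and have $c$-values in the same interval. The later one minus the earlier one is the required $r$. $\square$

For each $j\ge2$, we apply Lemma 3.1 to $8De^j$ and replace the resulting vector by the primitive vector of $L$ on the same ray. This gives

$$r^j=p_je^j-q_je^1\in R,\qquad1\le p_j\le8D.$$

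As $|p_jc_j-q_j|\le\frac18$, we have $0\le q_j\le p_j$. We define

$$\hat c=(1,\ q_2/p_2,\ \dots,\ q_n/p_n)\in[0,1]^n,\qquad\eta=\max_{r\in R}\frac{|\hat cr|}{|r|_*},$$

with $\eta=0$ if $R$ is empty. The vectors $r^j$ form a basis of the kernel of $\hat c$. More precisely, if $y\in\mathbb R^n$ and $\hat cy=0$, then

$$y=\sum_{j\ge2}\frac{y_j}{p_j}\,r^j\qquad\text{and}\qquad\sum_{j\ge2}\frac{|y_j|}{p_j}\,|r^j|_*=|y|_*. \tag{6}$$

**Lemma 3.2** (Shortening lemma). *For every $y\in\mathbb Z^n$, there is $y'\in X$ with $y-y'\in L$ and $|\hat c(y-y')|\le\eta|y|_*$.*

*Proof.* As long as the current vector is outside $X$, subtract the vector $r$ given by Lemma 3.1. Each step decreases $|\cdot|_*$ by $|r|_*$ and changes the $\hat c$-value by at most $\eta|r|_*$. $\square$

**Lemma 3.3** (Rounding lemma). *Let $s^0\in\Gamma\cap X$, $t\in\mathbb R^n$, and $R_0\subseteq R$. Suppose that $t-s^0=\sum_{r\in R_0}a_rr$ with real coefficients satisfying $\sum_r|a_r||r|_*\le K$. Let $\delta\ge0$ satisfy $|\lambda r|\le\delta$ for all $r\in R_0$. Then there are $s',s''\in\Gamma$ such that*

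*(1) $|s|_*\le K+128D$ and $|cs-ct|\le\frac14$ for $s\in\{s',s''\}$,*

*(2) $\lambda s'\ge\lambda t$,*

*(3) $cs''\le ct$ and $\lambda s''\ge\lambda t-2\delta$.*

*Proof.* Minimize $\sum_r|a_r||r|_*$ over all real vectors $(a_r)_{r\in R_0}$ that satisfy

$$\sum_ra_r\,cr=c(t-s^0)\qquad\text{and}\qquad\sum_ra_r\,\lambda r=\lambda(t-s^0).$$

After splitting each $a_r$ into its positive and negative parts, this is a linear program in standard form with two equations. It has an optimal solution of value at most $K$ with at most two nonzero coefficients.

Round each of these coefficients to an adjacent integer. The vector $s^0+\sum_ra_rr$ then lies in $\Gamma$, and it satisfies (1) because $|s^0|_*\le8D$ and $R_0\subseteq R$. We obtain $s'$ by rounding each coefficient so that the $\lambda$-value does not decrease. We obtain $s''$ by rounding each so that the $c$-value does not increase. $\square$

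### 3.2 The case $\eta>0$

In this case $R$ spans $\mathbb R^n$. We show that some point of $\Gamma$ is then a short real combination of vectors of $R$.

**Lemma 3.4.** *A reduced instance with $\eta>0$ has a solution $s$ with $\|s\|_1\le1400D$.*

*Proof.* Let $w=68D\eta$.

**Claim 1.** *There is $d\in L$ with $|d|_*\le16D$ and $2w\le|\hat cd|\le4w$.*

*Proof of Claim.* Suppose that there is no such $d$. For $y,y'\in X$, write $y\sim y'$ if $y-y'\in L$ and $|\hat c(y-y')|<2w$. By our supposition,

$$y,y'\in X,\quad y-y'\in L,\quad|\hat c(y-y')|\le4w\qquad\Longrightarrow\qquad y\sim y'. \tag{7}$$

In particular, $\sim$ is an equivalence relation. Let $[y]$ denote the class of $y$. We will construct an action of $\mathbb Z^n$ on these classes.

Let $z\in\mathbb Z^n$ with $|z|_*\le60D$, and let $y\in X$. By Lemma 3.2, there is $y'\in X$ with

$$y'-y-z\in L\qquad\text{and}\qquad|\hat c(y'-y-z)|\le w. \tag{8}$$

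Define $T_z[y]=[y']$. Two vectors obtained in this way from representatives of the same class are congruent modulo $L$, and their $\hat c$-values differ by at most $4w$. So $T_z$ is well defined by (7). Similarly, we have

$$T_zT_{z'}=T_{z+z'}\qquad\text{whenever }|z|_*,\ |z'|_*,\ |z+z'|_*\le60D,$$

because the two sides produce congruent vectors whose $\hat c$-values differ by at most $3w$.

As $T_{\mathbf 0}$ is the identity, the maps $T_{e^1},\dots,T_{e^n}$ are commuting bijections. They define an action of $\mathbb Z^n$. Every $z$ with $|z|_*\le60D$ acts as $T_z$, as we see by writing $z$ as a sum of signed unit vectors without cancellation.

If $r\in R$, then $|\hat cr|\le60D\eta\le w$, so (8) holds with $z=r$ and $y'=y$. Hence the subgroup generated by $R$ acts trivially. This subgroup has rank $n$, since $R$ contains $r^2,\dots,r^n$ and a vector outside the kernel of $\hat c$. It therefore contains $ke^1$ for some integer $k\ge2w$. But $|ke^1|_*=0$, so $T_{ke^1}[\mathbf 0]=[ke^1]$. This class differs from $[\mathbf 0]$ because $\hat c(ke^1)=k\ge2w$, a contradiction. $\square$

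**Claim 2.** *There is $s^0\in\Gamma\cap X$ with $|\hat cs^0|\le4w$.*

*Proof of Claim.* The set $\Gamma\cap X$ is nonempty by Lemma 3.2. As $\hat c$ is rational, we can choose $s^0$ in this set with $|\hat cs^0|$ minimum. Suppose that $|\hat cs^0|>4w$, and let $d$ be given by Claim 1. For a suitable sign, $|\hat c(s^0\pm d)|\le|\hat cs^0|-2w$. Since $|s^0\pm d|_*\le24D$, Lemma 3.2 brings this vector back to $\Gamma\cap X$ and changes its $\hat c$-value by at most $24D\eta<w$. This contradicts the choice of $s^0$. $\square$

Let $r^*\in R$ attain the maximum that defines $\eta$, and let $a=\hat cs^0/\hat cr^*$. Then $|a||r^*|_*\le4w/\eta=272D$. The vector $s^0-ar^*$ lies in the kernel of $\hat c$, and $|s^0-ar^*|_*\le280D$. By (6), Lemma 3.3 applies with $t=\mathbf 0$, $R_0=R$, and $K=552D$. It gives $s'\in\Gamma$ with

$$\lambda s'\ge0,\qquad|cs'|\le\tfrac14\le\theta,\qquad|s'|_*\le680D.$$

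Thus $s'$ is a solution, and $\|s'\|_1\le1360D+\frac14$ by (5). $\square$

### 3.3 The case $\eta=0$

In this case $c$ is close to $\hat c$, and we use condition (R2) in the direction $\hat c$.

**Lemma 3.5.** *A reduced instance with $\eta=0$ has a solution $s$ with $\|s\|_1\le276D$.*

*Proof.* As $\hat c$ is rational and nonzero, $\hat c(L)=\rho\mathbb Z$ for some $\rho>0$. Then $\mu=\hat c/\rho$ belongs to $L^*\subseteq\frac1D\mathbb Z^n$. Hence

$$\hat c_j\ge\rho/D\ \text{ whenever }\hat c_j>0,\qquad\text{and in particular }\ \rho\le D. \tag{9}$$

Let $f=\rho\operatorname{fr}(\mu g)$, so that $0\le f<\rho$ and $\hat c(\Gamma)=f+\rho\mathbb Z$. Since $\eta=0$, Lemma 3.2 gives

$$\hat c(L\cap X)=\rho\mathbb Z\qquad\text{and}\qquad\hat c(\Gamma\cap X)=f+\rho\mathbb Z. \tag{10}$$

**Claim 1.** *$p_j\le D/\rho$ for all $j\ge2$.*

*Proof of Claim.* The vectors of $L$ supported on $\{1,j\}$ form a sublattice of $\mathbb Z^2$ of index at most $D$. Complete the primitive vector $r^j$ to a basis $r^j,d$ of this sublattice. Its index is then $|p_jd_1+q_jd_j|=p_j|\hat cd|$, and $\hat cd$ is a nonzero multiple of $\rho$. $\square$

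**Claim 2.** *$\|c-\hat c\|_\infty\le\rho/(44D)$.*

*Proof of Claim.* Let $\gamma=\|c-\hat c\|_\infty$. We may assume that $\gamma>0$, so it is attained at some $j\ge2$. Then $|cr^j|=\gamma p_j\le\frac18$.

By (10), there is $d\in L\cap X$ with $\hat cd=\rho$, and so $|cd|\le\rho+8D\gamma$. Choose an integer $k$ such that $|k|\gamma p_j\le|cd|$ and $d'=d+kr^j$ satisfies $|cd'|\le\frac18$. Then

$$|d'|_*\le8D+|k|p_j\le16D+\rho/\gamma.$$

We have $d'\notin R$, because $\hat cd'=\rho\ne0$ and $\eta=0$. We also have $|d'|_*\ge1$, because a nonzero integer multiple of $e^1$ has $c$-value at least $1$ in absolute value. Therefore $|d'|_*>60D$, and the claim follows. $\square$

Let $h=\lambda-\lambda_1\hat c$ and $\zeta=\|h\|_\infty$. Note that $h_1=0$ and $\lambda r^j=h_jp_j$. We distinguish two cases according to the size of $\zeta$.

*Case 1: $\zeta>\lambda_1\rho/(9D)$.* By (10), there is $s^0\in\Gamma\cap X$ with $\hat cs^0=f-2\rho$. It satisfies

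$$\lambda s^0\ge-2\lambda_1\rho-8D\zeta\ge-26D\zeta.$$

Choose $j$ with $|h_j|=\zeta$, and choose $r=\pm r^j$ with $\lambda r=\zeta p_j$. Let $s=s^0+\lceil26D/p_j\rceil r$. Then $\lambda s\ge0$ and $|s|_*\le8D+26D+p_j\le42D$. As $\hat cs=f-2\rho<-\rho$, Claim 2 gives

$$cs\le-\rho+\tfrac{42}{44}\rho<0.$$

So $s$ is a solution. By (5) and (9), $\|s\|_1\le84D+2\rho\le86D$.

*Case 2: $\zeta\le\lambda_1\rho/(9D)$.* Among the indices with $\hat c_j>0$, choose $j$ so that $c_j/\hat c_j$ is minimum, and let $t=(f/\hat c_j)e^j$. The minimum ratio is at most $c_1/\hat c_1=1$. If $f>0$, it is also at most $\theta/f$, by (R2) applied to $\mu$. Using (9) as well, we obtain

$$\hat ct=f,\qquad0\le ct\le\min\{f,\theta\},\qquad|t|_*\le fD/\rho<D.$$

Moreover,

$$\lambda t\ge\lambda_1f-\zeta fD/\rho\ge\tfrac89\lambda_1f.$$

By (10), there is $s^0\in\Gamma\cap X$ with $\hat cs^0=f$. Then $\hat c(t-s^0)=0$ and $|t-s^0|_*\le9D$. By (6) and Claim 1, Lemma 3.3 applies with $R_0=\{r^2,\dots,r^n\}$, $K=9D$, and $\delta=\lambda_1/9$. Let $s',s''$ be the resulting points.

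If $ct\le\theta-\frac14$, then $s'$ is a solution. Otherwise $f\ge ct>\theta-\frac14\ge\frac14$. In that case $s''$ is a solution, since

$$cs''\le ct\le\theta\qquad\text{and}\qquad\lambda s''\ge\tfrac89\lambda_1f-\tfrac29\lambda_1\ge0.$$

Both points satisfy $|s|_*\le137D$ and $|cs|\le f+\frac14\le2D$. So (5) gives $\|s\|_1\le276D$. $\square$

### 3.4 General instances

It remains to show that the coordinates with large $c_j$ can be discarded. The proof uses the known device of multiplying a cut until its fractional part is at least $\frac12$; see Letchford and Lodi [12].

**Lemma 3.6.** *Let $\bar s\in Q(L,g)$, $c\in\mathbb R^n_+$, $\theta=c\bar s$, and $J=\{j:c_j\le2\theta\}$. Let $\nu\in L^*$ satisfy $\nu_j\ge0$ for all $j\in J$ and $\operatorname{fr}(\nu g)>0$. Then there is $j\in J$ with $\nu_j>0$ and $\operatorname{fr}(\nu g)\,c_j\le\theta\nu_j$.*

*Proof.* Let $f=\operatorname{fr}(\nu g)$ and $k=\lceil1/(2f)\rceil$, so that $\frac12\le kf<1$. Let $\mu_j=k\nu_j$ for $j\in J$ and $\mu_j=\operatorname{fr}(k\nu_j)$ for $j\notin J$. Then $\mu\in L^*\cap\mathbb R^n_+$ and $\operatorname{fr}(\mu g)=kf$. Hence $\mu\bar s\ge kf>0$.

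Suppose that the conclusion fails. Then $\theta\mu_j<kfc_j$ whenever $\mu_j>0$. For $j\in J$ this is our supposition, and for $j\notin J$ it follows from $\theta\mu_j\le\theta<c_j/2$. As $\mu_j\bar s_j>0$ for some $j$, we obtain

$$\theta\,\mu\bar s<kf\,c\bar s=kf\theta\le\theta\,\mu\bar s,$$

a contradiction. $\square$

**Theorem 3.7.** *Let $L\subseteq\mathbb Z^n$ have index $D$, let $g\in\mathbb Z^n$, and let $\bar s\in Q(L,g)$. For all $c,\lambda\in\mathbb R^n_+$, there is $s\in g+L$ with*

$$cs\le c\bar s,\qquad\lambda s\ge0,\qquad\|s\|_1\le1400D.$$

*Proof.* Let $\theta$ and $J$ be as in Lemma 3.6. Let $\mathbb Z^J$ denote the set of integral vectors supported on $J$, and let $L_J=L\cap\mathbb Z^J$. The index of $L_J$ in $\mathbb Z^J$ is at most $D$.

We first show that $g+L$ meets $\mathbb Z^J$. If it does not, then the projection of $g$ onto the coordinates outside $J$ does not belong to the projection of $L$. So there is $\nu\in L^*$ that vanishes on $J$ and has $\nu g\notin\mathbb Z$, contradicting Lemma 3.6. Since $Q(L,g)$ depends on $g$ only through $g+L$, we may assume that $g\in\mathbb Z^J$.

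Suppose that $c_j=0$ for all $j\in J$, which includes the case $J=\emptyset$. The coset $g+L_J$ contains a nonnegative vector. By Lemma 2.4, it contains a nonnegative vector $s$ with $\|s\|_1<D$, and this $s$ is as required.

Otherwise, we restrict $c$ and $\lambda$ to $J$ and replace $L$ by $L_J$. We divide $c$ and $\theta$ by $\max_{j\in J}c_j$ and reorder the coordinates, so that (R1) holds. A basis of $L_J$ extends to a basis of $L$, so every vector in the dual lattice of $L_J$ is the restriction to $J$ of a vector in $L^*$. Hence (R2) follows from Lemma 3.6. Lemmas 3.4 and 3.5 give a solution of the restricted instance, which we extend by zeros. $\square$

## 4 Closures with loose bounds

### 4.1 Integer points near an optimal vertex

Let $\alpha\in\mathbb R^n$, and let $v$ be a vertex that maximizes $\alpha x$ over $P$. By linear programming duality and Carathéodory's theorem, we can choose $n$ linearly independent constraints $A_Bx\le b_B$, tight at $v$, such that $\alpha=\lambda A_B$ for some $\lambda\ge\mathbf 0$. We use the notation (3), so that $\alpha x=\alpha v-\lambda\sigma(x)$. Let

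$$Z=\{z\in\mathbb Z^n:\ \|z-v\|_\infty\le1400\Delta,\ \ \alpha z\le\alpha v\},\qquad F=\{x\in\mathbb R^n:A_Bx\le\mathbf 0\}.$$

Note that $\alpha x\le0$ for all $x\in F$.

**Proposition 4.1.** *$P'\subseteq\operatorname{conv}(Z)+F$.*

*Proof.* Let $\bar x\in P'$ and $\bar s=\sigma(\bar x)$. By (4) and Theorem 3.7, for every $c\ge\mathbf 0$ there is $z\in Z$ with $c\sigma(z)\le c\bar s$. In particular, $Z\neq\emptyset$.

If $\bar s$ were outside the polyhedron $\operatorname{conv}(\sigma(Z))+\mathbb R^n_+$, then separation would give $c\ge\mathbf 0$ with $c\bar s<c\sigma(z)$ for all $z\in Z$. So $\bar s$ lies in this polyhedron, and we apply $\sigma^{-1}$. $\square$

**Corollary 4.2.** *If $P'\ne\emptyset$, then some integer point $z$ with $\|z-v\|_\infty\le1400\Delta$ satisfies (2).*

*Proof.* Take a point of $Z$ that maximizes $\alpha z$, and apply Proposition 4.1. $\square$

### 4.2 Integer points near a point of the cone

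A point of $P'$ can be far from $v$. For Theorem 1.2, we therefore need to write each point of $F$ as a convex combination of nearby integer points of $F$. The *hereditary discrepancy* of $W\in\mathbb R^{n\times n}$ is

$$\operatorname{herdisc}(W)=\max_{I\subseteq\{1,\dots,n\}}\ \min_{\chi\in\{-1,1\}^I}\Big\|\sum_{j\in I}\chi_jWe^j\Big\|_\infty.$$

**Theorem 4.3** (Jiang and Reis [11]). *There is an absolute constant $C_0$ such that every $W\in\mathbb R^{n\times n}$ satisfies*

$$\operatorname{herdisc}(W)\le C_0\log(2n)\cdot\max\big\{|\det V|^{1/k}:\ 1\le k\le n,\ V\text{ a }k\times k\text{ submatrix of }W\big\}.$$

The first step in the next proof is the rounding argument of Lovász, Spencer, and Vesztergombi [13].

**Lemma 4.4.** *Every $x\in F$ is a convex combination of points of $F\cap\mathbb Z^n$ within distance $(C_0\log(2n)+2)\Delta$ of $x$.*

*Proof.* Let $W=-A_B^{-1}$. Then $F=W\mathbb R^n_+$ and $F\cap\mathbb Z^n=W(L\cap\mathbb R^n_+)$. By Jacobi's identity, each minor of $W$ equals, up to sign, a complementary minor of $A_B$ divided by $D$. So it is at most $\Delta$ in absolute value, and Theorem 4.3 gives $\operatorname{herdisc}(W)\le H:=C_0\Delta\log(2n)$.

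Write $x=Wy$ with $y\ge\mathbf 0$. We claim that $y$ is a convex combination of vectors $\hat y\in\mathbb Z^n_+$ with $\|W(\hat y-y)\|_\infty\le H$.

Suppose first that $y\in2^{-i}\mathbb Z^n$ with $i\ge1$. Let $I$ be the set of coordinates at which $2^iy$ is odd. There is a vector $\chi$, with entries $\pm1$ on $I$ and $0$ elsewhere, such that $\|W\chi\|_\infty\le H$. Then $y$ is the midpoint of the two vectors $y\pm2^{-i}\chi\in2^{1-i}\mathbb Z^n_+$. Repeating this step proves the claim for $y$, since $\sum_{i\ge1}2^{-i}=1$. The vectors $\hat y$ that we obtain also satisfy $\|\hat y-y\|_\infty\le1$. For general $y$, take nonnegative dyadic vectors converging to $y$. Only finitely many integer vectors occur in their representations, so the claim follows by passing to a subsequence.

Next, write each $\hat y$ as $r+y^0$ using Lemma 2.4. Since $y^0\ge\mathbf 0$ and $\|y^0\|_1<D$, the vector $\hat y$ is a convex combination of $r,\ r+De^1,\dots,r+De^n$. These points belong to $L\cap\mathbb R^n_+$, and each differs from $\hat y$ by a vector of $1$-norm at most $2D$. By (4), their images under $W$ are within distance $2\Delta$ of $W\hat y$. $\square$

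### 4.3 The main results

By Remark 2.1, it suffices in both theorems to show that $P'$ satisfies the cuts in question. We may assume that $P'\neq\emptyset$. Let $\alpha x\le\beta$ be valid for $P$, with $\alpha$ integral. As $P$ is pointed, some vertex $v$ maximizes $\alpha x$ over $P$, and $\alpha v\le\beta$. We define $Z$ and $F$ as in Section 4.1.

*Proof of Theorem 1.1.* Let $z$ be given by Corollary 4.2. By hypothesis, $z\in S$. Since $\alpha z\le\beta$, every $x\in P'$ satisfies $\alpha x\le\alpha z\le\lfloor\beta\rfloor_{S,\alpha}$. Hence $P'\subseteq P_S$. $\square$

*Proof of Theorem 1.2.* Let $\bar x\in P'$. By Proposition 4.1, $\bar x=x^1+x^2$ with $x^1\in\operatorname{conv}(Z)$ and $x^2\in F$. Every point of $Z$ is within distance $2800\Delta$ of $x^1$. Applying Lemma 4.4 to $x^2$, we write $\bar x$ as a convex combination of points $z+z'$, where $z\in Z$, $z'\in F\cap\mathbb Z^n$, and

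$$\|z+z'-\bar x\|_\infty\le\big(2802+C_0\log(2n)\big)\Delta.$$

For a sufficiently large absolute constant $C$, all these points belong to $S$. They satisfy $\alpha(z+z')\le\alpha v\le\beta$. Hence $P'\subseteq K_S(P)$. $\square$

## 5 Concluding remarks

We have shown that, for polyhedra of the form (1), the worst-case distance at which the bounds stop improving the Chvátal closure is $\Theta(\Delta)$, independently of the dimension. The proof of Theorem 1.1 uses one vertex at a time. So for any $S$, an $S$-CG cut can remove a point of $P'$ only if every vertex of $P$ that maximizes its left-hand side is within distance $1400\Delta$ of an integer point outside $S$. A separation routine that seeks cuts beyond the Chvátal closure can ignore all other vertices.

We have not tried to optimize the constant in Theorem 1.1, which lies between $1/12$ and $1400$. We do not know whether the factor $\log(2n)$ in Theorem 1.2 is needed. It enters only through Lemma 4.4.

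Example 2.3 shows that no threshold exists in general when some bounds stay tight while the others grow. It would be interesting to describe the limit of the closures in that setting and the rate at which they approach it.

## References

[1] M. Bodur, A. Del Pia, S. S. Dey, M. Molinaro, and S. Pokutta, Aggregation-based cutting-planes for packing and covering integer programs, *Mathematical Programming 171* (2018) 331–359.

[2] V. Chvátal, Edmonds polytopes and a hierarchy of combinatorial problems, *Discrete Mathematics 4* (1973) 305–337.

[3] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos, Sensitivity theorems in integer linear programming, *Mathematical Programming 34* (1986) 251–264.

[4] S. Dash, O. Günlük, and D. Lee, Generalized Chvátal-Gomory closures for integer programs with bounds on variables, *Mathematical Programming 190* (2021) 393–425.

[5] S. Dash, O. Günlük, and D. Lee, On a generalization of the Chvátal-Gomory closure, *Mathematical Programming 192* (2022) 149–175.

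[6] J. Dunkel and A. S. Schulz, A refined Gomory-Chvátal closure for polytopes in the unit cube, Technical report, Optimization Online (2012).

[7] F. Eisenbrand and R. Weismantel, Proximity results and faster algorithms for integer programming using the Steinitz lemma, *ACM Transactions on Algorithms 16* (2020), Article 5.

[8] M. Fischetti and A. Lodi, On the knapsack closure of 0-1 integer linear programs, *Electronic Notes in Discrete Mathematics 36* (2010) 799–804.

[9] R. E. Gomory, Outline of an algorithm for integer solutions to linear programs, *Bulletin of the American Mathematical Society 64* (1958) 275–278.

[10] R. E. Gomory, On the relation between integer and noninteger solutions to linear programs, *Proceedings of the National Academy of Sciences 53* (1965) 260–265.

[11] H. Jiang and V. Reis, A tighter relation between hereditary discrepancy and determinant lower bound, *Symposium on Simplicity in Algorithms*, SIAM (2022).

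[12] A. N. Letchford and A. Lodi, Strengthening Chvátal-Gomory cuts and Gomory fractional cuts, *Operations Research Letters 30* (2002) 74–82.

[13] L. Lovász, J. Spencer, and K. Vesztergombi, Discrepancy of set-systems and matrices, *European Journal of Combinatorics 7* (1986) 151–160.

[14] J. Paat, R. Weismantel, and S. Weltge, Distances between optimal solutions of mixed-integer programs, *Mathematical Programming 179* (2020) 455–468.

[15] S. Pokutta, Lower bounds for Chvátal-Gomory style operators, Technical report, Optimization Online (2011).

[16] A. Schrijver, On cutting planes, *Annals of Discrete Mathematics 9* (1980) 291–296.
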